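# On a Multilevel Nyström Method for Kernel Clustering with a Nearly Optimal Number of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel $k$-means learned from $n$ examples has statistical error of order $\sqrt{k/n}$, up to logarithms. Known Nyström methods retain this accuracy by reading about $n\sqrt{nk}$ entries of the Gram matrix. We prove that $\tilde O(nk)$ entries suffice for every bounded kernel, and that $\Omega(nk)$ are necessary. More generally, for $k\ge2$, the smallest worst-case excess cost attainable with $n$ examples and $T$ kernel evaluations is

$$\tilde\Theta\left(\min\left\{1,\ \sqrt{k/n}+k/\sqrt T\right\}\right).$$

Our algorithm reads a staircase of entries, chosen in advance, and searches over partitions of a small set of landmarks. The lower bound holds for adaptive algorithms whose centers are arbitrary linear combinations of the data. We also prove that $\tilde O(k^{3/2}/\epsilon^2)$ entries determine, within $\epsilon$, the block averages achievable by all $k$-way partitions of a Gram matrix. For fixed $k$, this is essentially the number needed just to estimate its mean entry.

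## 1 Introduction

### 1.1 Background

A kernel method sees data points $x_1,\dots,x_n$ in a feature space only through the Gram matrix $G_{ij}=\langle x_i,x_j\rangle$, each entry of which costs one kernel evaluation. The Nyström method [26] selects $c$ landmarks and works with the corresponding $n\times c$ matrix $C$ of columns of $G$. Drineas and Mahoney [8] proved error bounds for this method that hold for every symmetric positive semidefinite (SPSD) matrix. Their aim was to make learning cheaper, and much later work has asked how small $c$ can be without a loss of statistical accuracy [22, 7, 18].

We consider clustering. Assume that $|x_i|\le1$, as holds for Gaussian and other normalized kernels. The $k$-means cost of centers $w=(w_1,\dots,w_k)$ is

$$R(w)=\frac1n\sum_{i=1}^n\min_j|x_i-w_j|^2, \tag{1}$$

and $R^*$ denotes its minimum. For a distribution $\mathcal P$ on the unit ball, $R_{\mathcal P}$ and $R^*_{\mathcal P}$ are defined with an expectation in place of the average.

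Minimizing (1) on a sample from $\mathcal P$ gives excess cost $\tilde O(\sqrt{k/n})$ [9, 18], which is optimal up to logarithms [4]; see also [5, 27]. Calandriello and Rosasco [7] showed that about $\sqrt n$ landmarks preserve the earlier rate $k/\sqrt n$, and Liu [18] showed that about $\sqrt{nk}$ preserve the optimal one. For accuracy $\epsilon$, these results use $\tilde O(k/\epsilon^2)$ points and $\tilde O(k/\epsilon)$ landmarks, and hence $\tilde O(k^2/\epsilon^3)$ kernel evaluations. To our knowledge, this is the best published bound for general bounded kernels.

Neither the number of points nor the number of landmarks can be reduced. The question of this paper is whether one must pay for their product.

### 1.2 Summary of Main Results

Our main result, Theorem 3, is that the MAIN CLUSTERING algorithm of Section 4.2 returns, with high probability, centers satisfying

$$R(w)\le R^*+\epsilon\quad\text{after reading}\quad \tilde O(k^2/\epsilon^2)\ \text{entries of }G. \tag{2}$$

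It involves $\tilde O(k/\epsilon^2)$ points, and its centers are centroids of subsets of $\tilde O(k/\epsilon)$ landmarks. Nothing is assumed about the spectrum of $G$ or about the sizes and separation of the clusters. Thus full statistical accuracy costs $\tilde O(k)$ kernel evaluations per example, about the cost of comparing every example with one point of each cluster.

Theorem 4 shows that (2) is optimal, up to logarithms, jointly in $k$ and $\epsilon$. Theorem 5 extends the method from $k$-means to every Lipschitz function of the block averages of a partition.

These results concern the number of entries read. The final search takes time $2^{\tilde O(k/\epsilon)}$. The $k$-means problem is NP-hard to approximate [2], and the excess cost bounds cited above likewise presuppose a global minimization.

### 1.3 Outline of the Paper

Sections 2 and 3 fix notation and state the known results that we use. Section 4 contains the algorithms, the theorems, and their proofs. Section 5 relates them to earlier work, and Section 6 gives two open problems.

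## 2 Review of Relevant Linear Algebra

Throughout, $G$ is an $n\times n$ SPSD matrix with $G_{ii}\le1$, and $1\le k\le n$. We write $G=X^TX$, where $X$ has columns $x_1,\dots,x_n\in\mathbb R^n$. The algorithms never use $X$. We write $|x|$ for Euclidean length, $A\preceq B$ if $B-A$ is SPSD, and $a_\pm=\max\{\pm a,0\}$. The notation $\tilde O$ hides powers of logarithms of the parameters.

For a function $f$ on $[n]=\{1,\dots,n\}$, let $\mu f=n^{-1}\sum_if(i)$. Set $\Sigma=XX^T/n$ and $\bar G=\mathbf{Tr}(G)/n$.

If $Z$ consists of columns of $X$ and $W=Z^TZ$, then $P=ZW^+Z^T$ is the orthogonal projection onto the span of those columns, and $X^TPX=CW^+C^T$ is the Nyström approximation. In particular, $Px_i$ is determined, as a combination of landmarks, by $W$ and the $i$-th row of $C$.

There is a partition $A_1,\dots,A_k$ of $[n]$ into nonempty parts, with masses $p_j=|A_j|/n$ and centroids $m_j$, such that

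$$R^*-\bar G=-\sum_jp_j|m_j|^2. \tag{3}$$

We call it an optimal partition.

A *fractional partition* is a list of functions $\alpha_1,\dots,\alpha_k:[n]\to[0,1]$ that sum to $1$. Following [6], its *quotient* is the pair $(p,M)$ given by

$$p_j=\mu\alpha_j,\qquad M_{jj'}=n^{-2}\alpha_j^TG\alpha_{j'}=\langle y_j,y_{j'}\rangle,\qquad\text{where } y_j=\mu(\alpha_jx). \tag{4}$$

Let $\mathcal Q_k(G)$ be the set of all quotients. The distance between two pairs is $\sum_j|p_j-p'_j|+\sum_{j,j'}|M_{jj'}-M'_{jj'}|$.

## 3 Review of Random Sampling and Vector Balancing

### 3.1 Review of Sampling Bounds

The following estimate is standard in the analysis of the Nyström method; see, e.g., [22, 20].

**Theorem 1** *Let $z_1,\dots,z_c$ be independent uniformly chosen columns of $X$. Let $\hat\Sigma=c^{-1}\sum_tz_tz_t^T$, $\Lambda>0$, and $\rho=16\Lambda/c$. With probability at least $1-2ne^{-\Lambda}$,*

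$$\Sigma\preceq2\hat\Sigma+\rho I\qquad\text{and}\qquad\hat\Sigma\preceq2\Sigma+\rho I. \tag{5}$$

This is trivial if $\rho\ge1$. Otherwise, the matrices $(\Sigma+\rho I)^{-1/2}(z_tz_t^T+\rho I)(\Sigma+\rho I)^{-1/2}$ are SPSD, have mean $I$, and have norm at most $B=2/\rho$. By the matrix Chernoff bound [24], their average has spectrum in $[1/2,2]$ except with probability $2ne^{-c/(8B)}$. This gives (5).

We use Bernstein's inequality in the following form. If $|f|\le B$ and $\hat\mu$ is the average over $N$ independent uniform indices, then with probability at least $1-2e^{-u}$,

$$|\hat\mu f-\mu f|\le\sqrt{2u\,\mu(f^2)/N}+2Bu/N. \tag{6}$$

We also use a bound of Biau, Devroye, and Lugosi [5]. If the $x_i$ are drawn independently from a distribution $\mathcal P$ on the unit ball of a separable Hilbert space, then

$$\mathbf E\sup_{|w_1|,\dots,|w_k|\le1}|R(w)-R_{\mathcal P}(w)|=O(k/\sqrt n). \tag{7}$$

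### 3.2 Review of Vector Balancing

Banaszczyk [3] proved that if a closed convex set has standard Gaussian measure at least $1/2$, then any finite list of vectors of length at most $1/5$ has a signed sum in that set. Applying this to an intersection of slabs gives the following.

**Theorem 2** *If $v_1,\dots,v_r$ and $y_1,\dots,y_m$ have length at most $1$, then there are signs $\sigma_t\in\{\pm1\}$ such that*

$$\max_{i\le m}\Big|\Big\langle\sum_t\sigma_tv_t,\ y_i\Big\rangle\Big|\le5\sqrt{2\ln(4m)}.$$

## 4 Clustering from Few Entries of a Gram Matrix

Section 4.1 describes the usual single-level algorithm and its limitation. Section 4.2 presents the multilevel algorithm and states our theorems, which are proved in Sections 4.3–4.5.

### 4.1 A Preliminary Nyström-Based Algorithm

Algorithm 1 is essentially the procedure of [7, 18].

> **Data:** $G$, $k$, and $\epsilon$.
>
> **Result:** $k$ centers.
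>
> - Sample $\tilde O(k/\epsilon)$ landmarks and $\tilde O(k/\epsilon^2)$ further points.
> - Project every sampled point onto the span of all the landmarks.
> - Return optimal centers for the projected points.
>
> **Algorithm 1:** The PRELIMINARY CLUSTERING algorithm.

The number of points is necessary by Theorem 4 below. For the landmarks, take $k$ equal groups of points $x_i=(a_{g(i)}+e_i)/\sqrt2$, where all the $a_g$ and $e_i$ are orthonormal. Then $R^*\le1/2$. If a group contains $r$ landmarks, its other points have squared distance $1/2+1/(2r+2)$ from the span of the landmarks. So $\Omega(k/\epsilon)$ landmarks are needed for small $\epsilon$ and large $n$.

The saving must therefore come from comparing most points with only a few landmarks. We use many points to measure the cost coarsely, and fewer and fewer points to measure the successive corrections.

### 4.2 The Main Algorithm and the Main Theorems

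Let $\epsilon,\delta\in(0,1/2]$ and $\Lambda=K\ln(n/(\epsilon\delta))$, where $K$ is a sufficiently large absolute constant. Given an integer $1\le s\le k$, set

$$L=\lceil\log_2(\Lambda^2/\epsilon)\rceil,\qquad N=\lceil k\Lambda^5/\epsilon\rceil,\qquad c=2^Ls,$$

and for $0\le\ell\le L$ set

$$c_\ell=2^\ell s,\qquad\theta_\ell=c_\ell/c,\qquad N_\ell=N/\theta_\ell,\qquad\rho_\ell=16\Lambda/c_\ell.$$

The ratios of $L+1$, $\ln(2c+1)$, and $\lceil\log_2N_0\rceil$ to $\Lambda$ tend to zero uniformly as $K$ grows. We may thus assume that these three numbers are at most $\Lambda$, and that

$$\sum_{\ell=0}^L\theta_\ell\,s\rho_\ell=(L+1)s\rho_L\le\epsilon/1000. \tag{8}$$

> **Data:** $G$, $k$, $s$, $\epsilon$, and $\delta$.
>
> **Result:** A set of entries of $G$.
>
> - Pick landmarks $z_1,\dots,z_c$ uniformly with replacement, and read their Gram matrix $W$.
> - For $\ell=0,\dots,L$, independently pick $N_\ell$ row indices uniformly with replacement. In each such row, read the entries for the first $c_\ell$ landmarks.
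>
> **Algorithm 2:** The STAIRCASE SAMPLING algorithm.

The algorithm draws $O(k\Lambda^7/\epsilon^2)$ indices and reads at most $c^2+(L+1)cN=O(sk\Lambda^8/\epsilon^2)$ entries.

Let $P_\ell$ be the projection onto the span of the first $c_\ell$ landmarks. Let $\mu_\ell$ be the average over the rows picked at level $\ell$, and let $\mathcal H$ be the convex hull of $\pm z_1,\dots,\pm z_c$. For $w\in\mathcal H^k$ and offsets $b_{j\ell}\in[-3,3]$, define

$$f_\ell(i)=\min_j\big\{b_{j\ell}-2\langle w_j,P_\ell x_i\rangle\big\},\qquad d_\ell=f_\ell-f_{\ell-1},\qquad f_{-1}=0. \tag{9}$$

Note that $|f_\ell|\le5$. The *score* of $(w,b)$ is

$$\hat F(w,b)=\sum_{\ell=0}^L\mu_\ell\big(d_\ell+\theta_\ell|d_\ell|\big). \tag{10}$$

It can be evaluated in polynomial time from the entries read. The terms $d_\ell$ telescope, and the terms $\theta_\ell|d_\ell|$ penalize candidates whose corrections are too large to be measured reliably.

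> **Data:** $G$, $k$, $\epsilon$, and $\delta$.
>
> **Result:** $k$ centers.
>
> - Run Algorithm 2 with $s=k$.
> - For each partition $I_1,\dots,I_k$ of $[c]$, let $\pi_j=|I_j|/c$ and let $w_j$ be the centroid of $(z_t)_{t\in I_j}$.
> - Set $\xi_{j\ell}=\min\{2,\rho_\ell/\pi_j\}$ and $b_{j\ell}=|w_j|^2+\xi_{j\ell}$. For an empty part, use $w_j=0$ and $\xi_{j\ell}=2$.
> - Return the centers of a partition with the smallest score (10).
>
> **Algorithm 3:** The MAIN CLUSTERING algorithm.

**Theorem 3** *Let $G$ be an $n\times n$ SPSD matrix with $G_{ii}\le1$. The MAIN CLUSTERING algorithm nonadaptively reads $O(k^2\Lambda^8/\epsilon^2)$ entries of $G$. With probability at least $1-\delta$, its output satisfies*

$$R(w)\le R^*+\epsilon,$$

*and the smallest score is within $\epsilon$ of $R^*-\bar G$.*

**Corollary 1** *Let $\mathcal P$ be a distribution on the unit ball of a separable Hilbert space. From $\tilde O(k/\epsilon^2)$ independent examples and $\tilde O(k^2/\epsilon^2)$ of their inner products, one can find centers with $R_{\mathcal P}(w)\le R^*_{\mathcal P}+\epsilon$ with probability at least $1-\delta$. The hidden factors are powers of $\ln(k/(\epsilon\delta))$.*

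The next theorem shows that both quantities are optimal up to logarithms. With Corollary 1, it gives the rate stated in the abstract.

**Theorem 4** *There is an absolute constant $\kappa>0$ such that the following holds for $k\ge2$ and $0<\epsilon\le\kappa$. Suppose that a randomized algorithm adaptively reads at most $T$ entries of the Gram matrix of $n$ independent examples from $\mathcal P$, and returns $k$ linear combinations of the examples. Suppose that, for every finitely supported distribution $\mathcal P$ on unit vectors, its excess cost is at most $\epsilon$ with probability at least $0.99$. Then*

$$n\ge\kappa k/\epsilon^2\qquad\text{and}\qquad T\ge\kappa k^2/\epsilon^2.$$

*For all sufficiently large $n$, the same bound on $T$ holds for algorithms that achieve $R(w)\le R^*+\epsilon$ with probability $0.99$ on every $n\times n$ Gram matrix with unit diagonal.*

Our last theorem treats all partitions at once.

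**Theorem 5** *Let $G$ be as in Theorem 3, and run Algorithm 2 with $s=\lceil\sqrt k\rceil$. The $O(k^{3/2}\Lambda^8/\epsilon^2)$ entries read determine a set $\hat{\mathcal Q}$ that, with probability at least $1-\delta$, has Hausdorff distance at most $\epsilon$ from $\mathcal Q_k(G)$.*

One sample therefore gives, within $\epsilon$, the optimum of every $1$-Lipschitz function of the quotient, including functions chosen afterwards. Examples are the objectives $\sum B_{jj'}M_{jj'}$ with $|B_{jj'}|\le1$, which include the kernel clustering problem of [16] and $n^{-2}\max_{\sigma\in\{\pm1\}^n}\sigma^TG\sigma$.

The exponent of $\epsilon$ is again optimal. Any quotient determines the mean entry of $G$, and for $G=vv^T$ with $v\in\{0,1\}^n$, estimating it amounts to estimating the bias of a coin. The use of fractional partitions is harmless for large $n$, since independent rounding moves a quotient by at most $3\sqrt{k/n}$ in expectation.

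### 4.3 Proof of Theorem 3

Let $\Sigma_\ell=c_\ell^{-1}\sum_{t\le c_\ell}z_tz_t^T$. By Theorem 1, with probability at least $1-\delta/3$,

$$\Sigma\preceq2\Sigma_\ell+\rho_\ell I\quad\text{and}\quad\Sigma_\ell\preceq2\Sigma+\rho_\ell I\qquad\text{for all }\ell. \tag{11}$$

We first bound the effect of dropping landmarks.

**Lemma 1** *Assume (11), and let $w=c^{-1}\sum_t\beta_tz_t$ with $c^{-1}\sum_t\beta_t^2\le A$. Then, for every $\ell$,*

$$\mu\big(\langle w,(I-P_\ell)x\rangle^2\big)\le3A\rho_\ell^2.$$

*Proof:* Let $v=(I-P_\ell)w$. Since $\Sigma_\ell v=0$, (11) gives $v^T\Sigma v\le\rho_\ell|v|^2$, and then $v^T\Sigma_Lv\le3\rho_\ell|v|^2$. By the Cauchy–Schwarz inequality,

$$|v|^2=\langle v,w\rangle\le(A\,v^T\Sigma_Lv)^{1/2}\le(3A\rho_\ell)^{1/2}|v|.$$

Hence $|v|^2\le3A\rho_\ell$ and $v^T\Sigma v\le3A\rho_\ell^2$. ◇

The next lemma is the central estimate. It is proved after the theorem.

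**Lemma 2** *Fix the landmarks. With probability at least $1-\delta/3$ over the rows, for all $w\in\mathcal H^k$ and all offsets in $[-3,3]$,*

$$-\frac\epsilon{100}\le\hat F(w,b)-\mu f_L\le2\sum_{\ell=0}^L\theta_\ell\,\mu|d_\ell|+\frac\epsilon{100}. \tag{12}$$

Assume (11) and (12), and put $F^*=R^*-\bar G$. For a partition of the landmarks, let

$$q_j(i)=|w_j|^2-2\langle w_j,x_i\rangle,\qquad f=\min_jq_j.$$

Then $\mu f=R(w)-\bar G\ge F^*$. Since $P_Lw_j=w_j$ and $\xi_{jL}\ge0$, we have $f_L\ge f$. Thus every partition satisfies

$$R(w)-\bar G\le\hat F(w,b)+\epsilon/100. \tag{13}$$

It remains to exhibit one partition with a small score.

Define $e_{j\ell}(i)=2\langle w_j,(I-P_\ell)x_i\rangle$ and $u_{j\ell}=(|e_{j\ell}|-\xi_{j\ell})_+$. We claim that, for every partition,

$$\mu u_{j\ell}\le3\rho_\ell. \tag{14}$$

If $\xi_{j\ell}=2$, then $u_{j\ell}=0$. Otherwise $\xi_{j\ell}=\rho_\ell/\pi_j$, and Lemma 1 with $A=1/\pi_j$ gives $\mu(e_{j\ell}^2)\le12\rho_\ell^2/\pi_j$. Now (14) follows from $(|e|-\xi)_+\le e^2/(4\xi)$. The offsets were chosen to make this bound independent of the size of the part.

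Since $f_\ell=\min_j(q_j+\xi_{j\ell}+e_{j\ell})$, we have

$$f-\sum_ju_{j\ell}\ \le\ f_\ell\ \le\ \min_j\,(q_j+2\xi_{j\ell}+u_{j\ell}). \tag{15}$$

Fix an optimal partition $A_1,\dots,A_k$ as in (3), and let $I_j$ consist of the landmarks drawn from $A_j$. Except with probability $2ke^{-\Lambda}\le\delta/3$,

$$p_j\le2\pi_j+\rho_L\qquad\text{and}\qquad\pi_j|w_j-m_j|^2\le6\Lambda/c\qquad\text{for all }j. \tag{16}$$

The first inequality is trivial if $p_j\le\rho_L$. Otherwise it follows from the Chernoff bound $\mathbf{Pr}(\pi_j<p_j/2)\le e^{-cp_j/8}$. For the second, condition on a nonempty $I_j$. The expectation of $|w_j-m_j|$ is at most $|I_j|^{-1/2}$. By the bounded differences inequality, $|w_j-m_j|\le(1+\sqrt{2\Lambda})|I_j|^{-1/2}$ except with probability $e^{-\Lambda}$.

Since $|w_j-m_j|\le2$ and $\xi_{j\ell}\le2$, (16) implies

$$p_j|w_j-m_j|^2\le5\rho_L,\qquad p_j\xi_{j\ell}\le4\rho_\ell.$$

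Use the index $j$ for the points of $A_j$ on the right side of (15). By (3) and (14),

$$\mu f_\ell\le F^*+\sum_jp_j|w_j-m_j|^2+2\sum_jp_j\xi_{j\ell}+3k\rho_\ell\le F^*+16k\rho_\ell. \tag{17}$$

The left side of (15) gives $\mu(f-f_\ell)_+\le3k\rho_\ell$. Since $\mu f\ge F^*$,

$$\mu|f_\ell-f|=\mu(f_\ell-f)+2\mu(f-f_\ell)_+\le22k\rho_\ell.$$

Hence $\mu|d_\ell|\le66k\rho_\ell$ for $\ell\ge1$. The same bound holds for $\ell=0$, because $|d_0|\le5$ and $k\rho_0=16\Lambda$. By (12), (17), and (8), this partition has score at most

$$F^*+148(L+1)k\rho_L+\epsilon/100\le F^*+\epsilon/2.$$

Together with (13), this proves Theorem 3, given Lemma 2.

The next two lemmas are used to prove Lemma 2. The first gives metric entropy of order $1/\eta$ at accuracy $\eta$, where random sparsification would give $1/\eta^2$.

**Lemma 3** *Let $y_1,\dots,y_m$ have length at most $1$, let $D=5\sqrt{2\ln(4m)}$, and let $0<\eta\le1$. There is a set of at most $(2c+1)^{4D/\eta}$ vectors that contains, for every $w\in\mathcal H$, a vector $w'$ with $\max_i|\langle w-w',y_i\rangle|\le\eta$.*

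*Proof:* Choose an integer $q$ with $2D/\eta\le2^q<4D/\eta$. Write $w=\sum_t\beta_tv_t$, where $v_t=\pm z_t$, $\beta_t\ge0$, and $\sum_t\beta_t\le1$. Round the coefficients down to multiples of $2^{-r_1}$, with $r_1>q$ so large that $w$ moves by at most $\eta/2$.

For $r=r_1,\dots,q+1$, apply Theorem 2 to those $v_t$ whose coefficient is an odd multiple of $2^{-r}$. Reversing all signs if necessary, assume that $\sum\sigma_t\le0$. Add $2^{-r}\sigma_t$ to these coefficients. All coefficients are now nonnegative multiples of $2^{-r+1}$, their sum is at most $1$, and each inner product has changed by at most $2^{-r}D$.

These changes total at most $2^{-q}D\le\eta/2$. The final vector is an average of $2^q$ elements of $\{0,\pm z_1,\dots,\pm z_c\}$. ◇

**Lemma 4** *Let $\mathcal F$ be a set of functions $[n]\to[0,1]$, and let $H\ge1$. Suppose that $\mathcal F$ has an $\eta$-net in the supremum norm of size at most $e^{H/\eta}$, for every $0<\eta\le1$. Let $\hat\mu$ be the average over $m\ge2$ independent uniform indices, and let $r_0=\lceil\log_2m\rceil$. With probability at least $1-2r_0e^{-H}$,*

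$$|\hat\mu h-\mu h|\le\theta\,\mu h+\frac{32r_0^2H}{\theta m}\qquad\text{for all }h\in\mathcal F\text{ and }0<\theta\le1.$$

*Proof:* Let $\eta_r=2^{-r}$ and $h_0=0$. For $r\ge1$, choose $h'_r$ in the $\eta_r$-net within $\eta_r$ of $h$, and set $h_r=(h'_r-\eta_r)_+$. Then $0\le h_r\le h\le h_r+2\eta_r$ for all $r\ge0$. The differences $\Delta_r=h_r-h_{r-1}$ therefore satisfy

$$|\Delta_r|\le\min\{h,4\eta_r\},\qquad\mu(\Delta_r^2)\le4\eta_r\,\mu h.$$

As $h$ varies, $\Delta_r$ ranges over at most $e^{2H/\eta_r}$ functions. Apply (6) to each of them with $u=3H/\eta_r$. With the stated probability, for all $h$ and all $1\le r\le r_0$,

$$|\hat\mu\Delta_r-\mu\Delta_r|\le\sqrt{24H\,\mu h/m}+24H/m.$$

Since $0\le h-h_{r_0}\le2/m$, summation gives

$$|\hat\mu h-\mu h|\le r_0\sqrt{24H\,\mu h/m}+26r_0H/m.$$

The first term is at most $\theta\mu h+6r_0^2H/(\theta m)$. ◇

*Proof of Lemma 2:* Fix $\ell$, and let $\mathcal F$ consist of all the functions $(d_\ell)_\pm/10$. Apply Lemma 3 to each $w_j$, using the at most $2n$ test vectors $P_\ell x_i$ and $P_{\ell-1}x_i$. Round the at most $2k$ relevant offsets to accuracy $\eta$. This determines $d_\ell$ within $6\eta$.

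Thus Lemma 4 applies with some $H\ge\Lambda$ satisfying $H=O(k\Lambda^{3/2})$, where the implied constant does not depend on $K$. Take $m=N_\ell$ and $\theta=\theta_\ell/2$. Since $\theta_\ell N_\ell=N$,

$$|(\mu_\ell-\mu)(d_\ell)_\pm|\le\tfrac12\theta_\ell\,\mu(d_\ell)_\pm+640\Lambda^2H/N.$$

Now $d_\ell+\theta_\ell|d_\ell|=(1+\theta_\ell)(d_\ell)_+-(1-\theta_\ell)(d_\ell)_-$, so

$$\big|(\mu_\ell-\mu)(d_\ell+\theta_\ell|d_\ell|)\big|\le\theta_\ell\,\mu|d_\ell|+1280\Lambda^2H/N.$$

Sum over the at most $\Lambda$ levels, and use $\sum_\ell d_\ell=f_L$. The last terms total $O(\epsilon/\sqrt\Lambda)$, which is at most $\epsilon/100$ for large $K$. The failure probability is at most $2\Lambda^2e^{-\Lambda}\le\delta/3$. ◇

*Proof of Corollary 1:* Consider running Algorithm 3 on an imagined sample of size $n'$ from $\mathcal P$. Take $n'$ to be a large enough polynomial in $k/(\epsilon\delta)$. By (7) and Markov's inequality, $R$ and $R_{\mathcal P}$ differ by at most $\epsilon$ on all centers in the unit ball, except with probability $\delta$.

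The $\tilde O(k/\epsilon^2)$ indices drawn by the algorithm are also distinct, except with probability $\delta$. When they are distinct, the corresponding points are independent examples from $\mathcal P$. Running the algorithm on fresh examples therefore gives excess cost at most $3\epsilon$ with probability at least $1-3\delta$. Rescale $\epsilon$ and $\delta$. ◇

### 4.4 Proof of Theorem 4

We hide one bit in each of about $k/2$ groups. Learning a bit requires about $1/\epsilon^2$ points of its group, and each such point costs about $k$ queries. The bit will have no effect on the mean of its group. This prevents an algorithm from exploiting the bit by averaging points that it has not examined.

Let $\tau$ and $\eta$ be small absolute constants, and let $\gamma>0$ be small in terms of both. For $\sigma=\pm1$, define a distribution on four real numbers by

$$\nu_\sigma(\pm1)=\tfrac13\pm\sigma\gamma,\qquad\nu_\sigma(\pm\tau)=\tfrac16\mp\sigma\gamma/\tau.$$

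It has mean zero, variance in $[2/3,1]$, and all masses at least $1/7$. The relative entropy between $\nu_+$ and $\nu_-$ is $O(\gamma^2)$.

Put $u(t)=(t,\sqrt{1-t^2})$ and $\Gamma_\sigma=\{\sigma,-\sigma/2\}$. For a finite multiset $Y\subset\mathbb R^2$, define

$$\psi_\sigma(Y)=\mathbf E_{t\sim\nu_\sigma}\min\Big\{12,\ \min_{y\in Y}|u(t)-y|^2\Big\}+\frac{|Y|}2.$$

Let $\psi^*$ be $1$ plus the $2$-means cost of the partition that isolates $u(\sigma)$ from the other three atoms. By symmetry, it does not depend on $\sigma$. Call $Y$ *good* if $|Y|=2$ and both first coordinates are within $\eta$ of $\Gamma_\sigma$.

**Lemma 5** *For every $Y$, $\psi_\sigma(Y)\ge\psi^*$. If $Y$ is not good, then $\psi_\sigma(Y)\ge\psi^*+\gamma$.*

*Proof:* First let $\gamma\to0$ and then $\tau\to0$. The atoms become $(-1,0),(0,1),(0,1),(1,0)$, with masses $\frac13,\frac16,\frac16,\frac13$, and $\psi^*$ becomes $4/3$. In this limit we have the following lower bounds on $\psi_\sigma(Y)$:

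- It is at least $2$ if some atom pays the cap $12$, which includes the case $Y=\emptyset$.
- It is at least $3/2$ if $|Y|\ge3$.
- It is at least $8/9+1/2$ if $|Y|=1$.
- It is at least $4/9+1$ if $|Y|=2$ and the nearest-center partition isolates neither $u(1)$ nor $u(-1)$.

Each bound exceeds $4/3$ by at least $1/18$. There are finitely many partitions, and their costs are continuous in the atoms and masses. So a constant gap persists for small $\tau$ and $\gamma$.

Two partitions remain. Both $u(1)$ and $u(-1)$ have the same squared distance $r\ge1$ from the mean. Isolating one of them, of mass $q$, lowers the variance by $rq/(1-q)$. Here $q=1/3\pm\gamma$, so isolating $u(-\sigma)$ costs at least $2\gamma$ more than isolating $u(\sigma)$.

For the better partition, the centroids have first coordinates $\sigma$ and $-\sigma/2+O(\gamma)$, and both parts have mass at least $1/3$. If $Y$ is not good, it therefore pays an additional $(\eta-O(\gamma))^2/3\ge\gamma$. ◇

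**Lemma 6** *Let $t_i$ be independent with law $\nu_\sigma$, let $\beta_i$ be finitely many real numbers, and let $a$ have distance at least $1/4$ from $\Gamma_\sigma$. With probability at least $1/7$, the sum $a+\sum_i\beta_it_i$ has distance more than $\eta$ from $\Gamma_\sigma$.*

*Proof:* If $\sum\beta_i^2\le1/128$, Chebyshev's inequality shows that the sum is strictly within $1/8$ of $a$ with probability at least $1/2$. This suffices when $\eta\le1/8$.

If some $|\beta_i|\ge4\eta$, condition on the other variables. The values $t_i=-1,\tau,1$ give three sums more than $2\eta$ apart. At least one of them misses both intervals of radius $\eta$ around the points of $\Gamma_\sigma$.

In the remaining case, the variance is bounded below by an absolute constant and all $|\beta_i|<4\eta$. By the Berry–Esseen theorem, the two intervals have total probability $O(\eta)$, which is at most $1/2$ for small $\eta$. ◇

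We now define $\mathcal P$. Let $m=\lceil k/2\rceil$, and take orthonormal vectors $a_g,e_g,e'_g$ for $g\in[m]$. Call the groups $g\le\lfloor k/2\rfloor$ *active*, and give them independent uniform signs $\sigma_g$. At least half of the groups are active. To draw a point, choose $g$ uniformly, draw $t\sim\nu_{\sigma_g}$ (or set $t=0$ if $g$ is inactive), and output

$$x=5a_g+te_g+\sqrt{1-t^2}\,e'_g.$$

All points have squared length $26$. We normalize at the end.

Given $k$ centers, assign each center $w_j$ to the first group maximizing $\langle w_j,a_g\rangle$. Its squared distance from every point of any other group is then at least $25/2>12$. Let $Y_g$ list the $(e_g,e'_g)$ coordinates of the centers assigned to $g$. The cost of an active group is at least $\psi_{\sigma_g}(Y_g)-|Y_g|/2$, and the cost of an inactive group is at least $1/2-|Y_g|/2$.

Compare this with using two optimal centers in each active group and one in the inactive group, if there is one. Since $\sum_g|Y_g|=k$, Lemma 5 gives

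$$R_{\mathcal P}(w)-R^*_{\mathcal P}\ge\frac\gamma m\,\#\{g\text{ active}:Y_g\text{ is not good}\}. \tag{18}$$

Next we bound what the algorithm learns. Diagonal entries carry no information. We answer an off-diagonal query by saying whether the two points share a group. If they do, we also reveal their values of $t$ and call both points *exposed*. These answers determine the entry.

Condition on $\sigma$, the algorithm's coins, the history, and all points other than a given unexposed point. The group of that point is uniform among the groups containing none of its earlier query partners. If it has taken part in fewer than $m/2$ queries, its next query therefore exposes it with probability at most $2/m$. At most $4T/m$ points take part in $m/2$ or more queries. Hence, for every $\sigma$, the expected number of exposed points is at most $\min\{n,8T/m\}$.

Let $\mathcal T$ consist of the coins, the history, and the groups of all $n$ points. Given the groups, each newly exposed value is a fresh draw from the law of its group. By the chain rule, flipping $\sigma_g$ changes the law of $\mathcal T$ by relative entropy $O(\gamma^2)$ times the expected number of exposed points in group $g$. Averaged over $\sigma$ and the active groups, this is

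$$O\big(\gamma^2\min\{n/m,\ T/m^2\}\big). \tag{19}$$

Suppose that (19) is at most $1/2$. By Pinsker's and Jensen's inequalities, any guess of $\sigma_g$ from $\mathcal T$ is then wrong with probability at least $1/4$, on average over the active groups.

The coefficients of the output, and the assignment of centers to groups, are functions of $\mathcal T$. If $Y_g$ is empty, it is not good, and we guess arbitrarily. Otherwise, write the $e_g$ coordinate of its first center as

$$a+\sum_{i\text{ unexposed, in group }g}\beta_it_i,$$

where $a$ and the $\beta_i$ are functions of $\mathcal T$. Guess the sign whose set $\Gamma_\pm$ is nearer to $a$. These two sets are $1/2$ apart, so a wrong guess means that $a$ has distance at least $1/4$ from $\Gamma_{\sigma_g}$.

Given $\mathcal T$ and $\sigma$, the unexposed values are independent with their original laws. By Lemma 6, the expected fraction of active groups that are not good is at least $1/28$. This fraction is therefore at least $1/56$ with probability at least $1/56$. On that event, (18) shows that the normalized excess cost is at least $\gamma/(26\cdot112)$.

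Take $\gamma$ to be a sufficiently large constant multiple of $\epsilon$. Since $1/56>0.01$, a successful algorithm must make (19) exceed $1/2$. This gives both lower bounds.

For the last assertion, take $n$ so large that all empirical frequencies are within a factor $1\pm\epsilon$ of their expectations with probability $0.999$. Then $R(w)$ is within that factor of $R_{\mathcal P}(w)$ for every $w$. An algorithm for the matrix problem thus has excess cost $O(\epsilon)$ under $\mathcal P$, except with probability $0.011<1/56$, and the same argument applies. ◇

### 4.5 Proof of Theorem 5

Assume (11) and (12), and write $\rho=\rho_L$. By (8), $\sqrt k\rho\le\epsilon/1000$. Consider the ellipsoid

$$\mathcal E=\Big\{c^{-1}\sum_t\beta_tz_t:\ \sum_t\beta_t^2\le c\Big\}=\{\Sigma_L^{1/2}u:|u|\le1\}\subseteq\mathcal H,$$

and the seminorm $\|v\|=\max_{w\in\mathcal E}\langle w,v\rangle=|\Sigma_L^{1/2}v|$.

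A *test* is a pair $(w,b)\in\mathcal E^k\times[-1,1]^k$, with the same offsets used at every level. For a test, Lemma 1 gives

$$\mu|f_\ell-f_L|\le2\Big(\sum_j\mu\big(\langle w_j,(I-P_\ell)x\rangle^2\big)\Big)^{1/2}\le\sqrt{12k}\,\rho_\ell.$$

So $\mu|d_\ell|\le11\sqrt k\rho_\ell$ for $\ell\ge1$, and this also holds for $\ell=0$ since $\sqrt k\rho_0\ge8\Lambda$. By (12) and (8), every test satisfies

$$|\hat F(w,b)-\mu f_L|\le0.04\epsilon. \tag{20}$$

Moreover, minimizing point by point shows that, in the notation of (4),

$$\mu f_L=\min_\alpha\sum_j\big(b_jp_j-2\langle w_j,y_j\rangle\big). \tag{21}$$

Define $\hat{\mathcal Q}$ to be the set of pairs $(\hat p,V^TV)$, where $\hat p$ is a probability vector and $V=[v_1\cdots v_k]$ satisfies two conditions:

1. Every signed sum $\sum_j\pm v_j$ belongs to $\sqrt2\,\mathcal E$.
2. Every test satisfies $\sum_j(b_j\hat p_j-2\langle w_j,v_j\rangle)\ge\hat F(w,b)-0.05\epsilon$.

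All vectors here lie in the span of the landmarks, so $\hat{\mathcal Q}$ is determined by the entries read.

We first show that every quotient is near $\hat{\mathcal Q}$. Let $S=\Sigma_L+\rho I$ and $J=\Sigma_LS^{-1}$, so that $I-J=\rho S^{-1}$. For any function $a$ on $[n]$, let $y=\mu(ax)$. Since $\Sigma\preceq2S$, the Cauchy–Schwarz inequality gives $|S^{-1/2}y|\le\sqrt{2\mu(a^2)}$. Consequently,

$$Jy\in\sqrt{2\mu(a^2)}\,\mathcal E,\qquad\|y-Jy\|\le\rho\sqrt{2\mu(a^2)}.$$

For a fractional partition, $|\sum_j\pm\alpha_j|\le1$ and $\mu(\alpha_j^2)\le p_j$. Thus the vectors $Jy_j$ satisfy condition 1, and

$$\sum_j\|y_j-Jy_j\|\le\sqrt{2k}\,\rho\le0.002\epsilon. \tag{22}$$

By (20)–(22), they satisfy condition 2 with $\hat p=p$. Also $0\preceq I-J^2\preceq2\rho S^{-1}$. For suitable signed sums $\tilde y_j$ of $y_1,\dots,y_k$, it follows that

$$\sum_{j,j'}\big|\langle y_j,y_{j'}\rangle-\langle Jy_j,Jy_{j'}\rangle\big|=\sum_j\langle y_j,(I-J^2)\tilde y_j\rangle\le4\rho\sum_j\sqrt{p_j}\le0.004\epsilon. \tag{23}$$

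This proves one direction.

Conversely, let $(\hat p,V)$ satisfy both conditions. By (20) and (21),

$$\max_{(w,b)}\min_\alpha\sum_j\big(b_j(p_j-\hat p_j)-2\langle w_j,y_j-v_j\rangle\big)\le0.09\epsilon.$$

The expression is affine in each argument, and both domains are compact and convex. By the minimax theorem, a single fractional partition satisfies

$$\sum_j|p_j-\hat p_j|+2\sum_j\|y_j-v_j\|\le0.09\epsilon.$$

With (22), this gives $\sum_j\|Jy_j-v_j\|\le0.05\epsilon$. Both families $(v_j)$ and $(Jy_j)$ satisfy condition 1. Replacing one factor at a time,

$$\sum_{j,j'}\big|\langle v_j,v_{j'}\rangle-\langle Jy_j,Jy_{j'}\rangle\big|\le2\sqrt2\sum_j\|Jy_j-v_j\|\le0.15\epsilon.$$

By (23), the quotient of this partition is within $\epsilon$ of $(\hat p,V^TV)$. ◇

## 5 Discussion Section

### 5.1 Relationship to the Nyström Method and Multilevel Quadrature

In their account of the Nyström method for integral equations, Drineas and Mahoney [8, Section 5.1] observe that the quadrature nodes may differ from the points at which the equation is imposed. Algorithm 2 separates these two roles at every scale. The landmarks set the resolution, the rows supply the quadrature, and the product $c_\ell N_\ell$ is held fixed.

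The telescoping sum is the multilevel Monte Carlo idea of Heinrich [13] and Giles [11]. Its usual applications obtain small corrections from smoothness. Here they come from positive semidefiniteness, through Lemma 1.

The corrections must also be estimated uniformly over a nonconvex family of clusterings. Lemma 3 adapts the use of Banaszczyk's theorem by Phillips and Tai [21] for kernel density estimates, together with the dyadic rounding of [19]. Lemma 4 is a relative chaining bound in the spirit of [17]. Their combination makes the corrections behave like a class of dimension $\tilde O(k)$ at every level, which gives the optimal dependence on $k$.

### 5.2 Relationship to Earlier Bounds for Kernel Clustering

Searching over partitions of a small sample goes back to Inaba, Katoh, and Imai [14]. The contribution of Algorithm 3 is to choose among those partitions using few kernel evaluations. Since (13) holds for all partitions at once, the score also certifies an upper bound on the cost of a partition found by any faster heuristic.

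Nyström methods with relative error guarantees appear in [20, 25], and coresets for kernel clustering appear in [15]. Fernandez, Woodruff, and Yasuda [10] proved that $\Omega(nk/\epsilon)$ evaluations are needed to output a $(1+\epsilon)$-approximate clustering of all $n$ points. Our output is a set of centers, and labeling a point takes $c$ further evaluations. Thus learning the centers can be much cheaper than labeling the training set.

The proof of Theorem 4 builds on the many-group construction of [4] and on the cost of discovering group membership exploited in [10]. The mean-preserving perturbation and Lemma 6 allow it to cover arbitrary linear combinations of the examples.

### 5.3 Relationship to Sampling Dense Matrices

Estimating partition problems from a sample originates in property testing [12]. For general bounded matrices, the bound of [1] uses a principal submatrix of order $\tilde O(\epsilon^{-4})$. Theorem 5 shows that for SPSD matrices and fixed $k$, a total of $\tilde O(\epsilon^{-2})$ entries suffices. The product of $\epsilon^{-2}$ rows and $\epsilon^{-1}$ columns, which the staircase avoids, also occurs in the eigenvalue bounds of [23].

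## 6 Conclusion

We have determined, up to logarithmic factors, how the accuracy of kernel $k$-means depends on the number of examples and the number of kernel evaluations. Two questions remain.

First, our error is additive and our kernels are bounded. It is open whether $\tilde O(nk+k^2/\epsilon^2)$ entries suffice to find centers of cost $(1+\epsilon)R^*$ for an arbitrary Gram matrix.

Second, the score (10) is not the cost of an ordinary $k$-means instance. It would be useful to construct such an instance from the same entries in polynomial time, so that existing solvers could be applied unchanged.
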